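\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal batch size feedback for high-confidence SGD\\
and the price of an unknown population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mini-batch stochastic gradient descent (SGD) has to distribute a limited number
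of samples over its steps. We determine what it can guarantee with probability
$1-\delta$ if its integer batch sizes may react to the data and at most $N$
samples may be used. We consider smooth, possibly non-convex risks with bounded
gradient noise in any dimension, a small learning rate and a large budget per
step. The best guarantee is the worst outcome of gradient flow when the
population is replaced, at each time, by a distribution within relative entropy
$\log(1/\delta)/N$ of it. An explicit feedback rule attains this value. If the
population is unknown and $\log(1/\delta)/N$ is small, then a rule computed from
the data alone gives the same guarantee with $C$ times as many samples, for any
$C>e^{\pi/2}\approx4.81$. This constant is sharp. For schedules fixed in advance
no constant factor suffices, even if the population is known.
\end{abstract}

\section{Introduction}
Fix a dimension $d$, a measurable space $\cZ$ of data points and risk functions
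$R_z:\R^d\to[0,\infty)$, $z\in\cZ$. Given a \emph{population} $\nu$, that is, a
probability measure on $\cZ$, we want to make $\cR(\theta)=\int
R_z(\theta)\,\nu(dz)$ small. For any probability measure $Q$ on $\cZ$ put
\[g_Q(\theta)=\int\nabla R_z(\theta)\,Q(dz),\]
so that $g_\nu=\nabla\cR$. Choose a horizon $T>0$ and a number of steps $M$, and
let $h=T/M$ be the learning rate. An i.i.d.\ sequence $z_1,z_2,\dots$ with law
$\nu$ is cut into consecutive batches of sizes $B_0,\dots,B_{M-1}\in\N=\{1,2,\dots\}$.
If $P_n$ is the empirical measure of batch $n$, then mini-batch SGD with initial
value $\chi_0$ reads
\begin{equation}\label{eq:sgd}
\chi_{n+1}=\chi_n-h\,g_{P_n}(\chi_n),\qquad n=0,\dots,M-1.
\end{equation}

Write $S_n=B_0+\dots+B_{n-1}$ and fix a budget $N\ge M$. A \emph{rule} chooses
each $B_n$ as a measurable function of $z_1,\dots,z_{S_n}$ and of an independent
random seed, such that $S_M\le N$ in every run. A \emph{schedule} is a rule that
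ignores the data.

Perko \cite{Perko} studies the minimization of $\E\cR(\chi_M)$ under such a
budget, for $d=1$ and for schedules with fractional, continuously varying batch
sizes. He points out four things one would like to have instead: higher
dimensions, feedback from the current iterate, integer batch sizes, and a control
that needs neither the future trajectory nor the population. We meet all four
demands for a different criterion, the risk that a single run attains with high
confidence:
\begin{equation}\label{eq:problem}
q(\delta)=\inf_{\text{rules}}\ \inf\{w:\PP(\cR(\chi_M)>w)\le\delta\}.
\end{equation}
For the expected risk, all schedules agree up to $O(h)$
\cite[Proposition~1.1]{Perko}. For \eqref{eq:problem}, with $\delta$
exponentially small in $N$, the choice of the batch sizes remains visible as
$h\to0$.

The answer is a deterministic control problem. Let $\KL(Q|\nu)$ denote relative
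entropy. For $r>0$ let $\cK(r)$ be the set of all paths $y=(y_0,\dots,y_M)$ with
\begin{equation}\label{eq:tilted}
y_0=\chi_0,\qquad y_{n+1}=y_n-h\,g_{Q_n}(y_n),
\end{equation}
where the $Q_n$ are probability measures with $\KL(Q_n|\nu)\le r$ for every $n$.
We call $\cK(r)$ the \emph{tube of radius $r$} and set
$W_h(r)=\sup_{y\in\cK(r)}\cR(y_M)$. Its continuous-time counterpart is
\begin{equation}\label{eq:W}
W(r)=\sup\bigl\{\cR(Y_T):\ dY_t=-g_{Q_t}(Y_t)\,dt,\ Y_0=\chi_0,\
\textstyle\sup_t\KL(Q_t|\nu)\le r\bigr\},
\end{equation}
where $t\mapsto Q_t$ is piecewise constant.

\paragraph{Summary of contributions}
Let $r=\log(1/\delta)/N$. We find the smallest tube to which SGD can be confined
with probability $1-\delta$, as $h\to0$ and $N/M\to\infty$.
\begin{center}
\begin{tabular}{lll}
\toprule
Batch sizes may depend on & Smallest radius & Statement\\
\midrule
the data and the population & $r$ & Theorem~\ref{thm:known}\\
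the data only & $e^{\pi/2}\,r$, as $r\to0$ & Theorem~\ref{thm:unknown}\\
the population only & no constant multiple of $r$ & Proposition~\ref{prop:fail}\\
\bottomrule
\end{tabular}
\end{center}
\begin{itemize}
\item The first line holds for each individual problem. The bounds behind it are
non-asymptotic, do not involve the dimension and need no convexity. They show
that $q(\delta)$ converges to $W(r)$.
\item The other two lines give the smallest multiple of $r$ that works for all
problems. Since $r$ is inversely proportional to $N$, a factor on the radius is a
factor on the number of samples.
\item The optimal rules are explicit and involve no computation forward in time.
\end{itemize}

\paragraph{Failure of schedules}
The last line of the table explains why we have to leave the class of schedules.
Assumptions (A1) and (A2) are stated in the next section.

\begin{prop}\label{prop:fail}
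Let $C>0$. For every sufficiently small $r>0$ there exist $T,\gamma>0$ and a
problem with $d=1$ satisfying \textup{(A1)} and \textup{(A2)} with $G=2$ and
$\sigma=1$, such that for all large $M$, all $N\ge M$ and every schedule,
\[\PP\bigl(\cR(\chi_M)\ge W_h(Cr)+\gamma\bigr)>e^{-rN}.\]
\end{prop}

Over a long horizon a schedule must leave some time window with few samples, and
an error made in that window may be irreversible. The proof is given in
Appendix~\ref{app:lower}.

\section{Main results}
\noindent\textbf{Assumption (A1)} \emph{The map $(\theta,z)\mapsto R_z(\theta)$
is measurable. There is an $L>0$ such that every $R_z$ has an $L$-Lipschitz
gradient, and $R_z(\chi_0)$ and $\nabla R_z(\chi_0)$ are bounded in $z$.}

\medskip
By Gronwall's inequality, some closed ball $\Theta$ contains all paths of the
form \eqref{eq:tilted}, for all $M$ and arbitrary probability measures $Q_n$. In
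particular, it contains the SGD iterates. We fix such a ball, denote its radius
by $D$, and fix $G>0$ with
\[|\nabla R_z(\theta)-\nabla R_{z'}(\theta)|\le G,
\qquad\theta\in\Theta,\ z,z'\in\cZ.\]
None of these quantities depends on $\nu$. Distances between paths refer to the
norm $\|y\|=\max_n|y_n|$.

\begin{thm}\label{thm:known}
Assume \textup{(A1)}. Let $N>M$, $r>0$, $\ep\in(0,1)$ and
$\Delta=Ge^{LT}\sqrt{hT/\ep}$.
\begin{enumerate}[(i)]
\item For every rule and every $y\in\cK(r)$,
\[\PP(\|\chi-y\|\le\Delta)\ge\exp\Bigl(-\frac{rN+\log2}{1-\ep}\Bigr).\]
\item The rule of Subsection~\ref{sec:known} satisfies
\[\PP\bigl(\dist(\chi,\cK(r))>\Delta\bigr)\le\exp\bigl(-(1-\ep)\,r\,(N-M)\bigr),\]
as well as $\E S_M\le M+\ep(N-M)$.
\end{enumerate}
\end{thm}

Roughly, no rule can exclude any path of the tube at level $e^{-rN}$, and one
rule excludes everything else. That rule is therefore asymptotically optimal for
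all Lipschitz functionals of the trajectory at once. For the final risk we obtain
the following.

\begin{cor}\label{cor:quantile}
Assume \textup{(A1)}. If $M\to\infty$, $N/M\to\infty$ and
$\log(1/\delta)/N\to r\in(0,\infty)$, then $q(\delta)\to W(r)$.
\end{cor}

The rule in Theorem~\ref{thm:known} uses $\nu$. To dispense with this we ask for
non-degenerate noise.

\medskip
\noindent\textbf{Assumption (A2)} \emph{There is a $\sigma>0$ such that
$\Sigma(\theta):=\operatorname{Cov}_{z\sim\nu}[\nabla R_z(\theta)]\succeq\sigma^2I$
for all $\theta\in\Theta$.}

\medskip
Set $A=G/\sigma\ge1$ and $d_*=d\log(2+LD/G)$.

\begin{thm}\label{thm:unknown}
\leavevmode
\begin{enumerate}[(i)]
\item For every $C>e^{\pi/2}$ there is a constant $c$, depending only on $C$,
with the following property. Assume \textup{(A1)}, let $N\ge cM$ and $r>0$, and
use the rule of Subsection~\ref{sec:unknown}, which does not depend on $\nu$.
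Then for every population satisfying \textup{(A2)} and
\begin{equation}\label{eq:range}
\frac{cA^2d_*}{N}\le r\le\frac1{cA^4}
\end{equation}
we have
\[\PP\Bigl(\dist(\chi,\cK(Cr))>c\,Ge^{LT}\sqrt{hT}\Bigr)\le e^{-rN}.\]
\item Let $0<C<e^{\pi/2}$. For every sufficiently small $r>0$ there exist
$T,\gamma>0$, risk functions on $\R$ and finitely many populations, satisfying
\textup{(A1)} and \textup{(A2)} with $A\le3$, such that the following holds. For
all large $M$, all $N\ge M$ and every rule, at least one of these populations
satisfies
\[\PP\bigl(\cR(\chi_M)\ge W_h(Cr)+\gamma\bigr)>e^{-rN}.\]
\end{enumerate}
\end{thm}

In both parts, $\cR$, $\cK$ and $W_h$ refer to the population that generates the
data. By (i), $\cR(\chi_M)\le W_h(Cr)+O(\sqrt h)$ with probability $1-e^{-rN}$.
The problems in (ii) satisfy \eqref{eq:range} for small $r$ and large $N$, so
$e^{\pi/2}$ is the exact threshold. The proofs are in
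Appendices~\ref{app:known}, \ref{app:unknown} and \ref{app:lower}.

\section{Large deviation theory of mini-batch SGD with feedback}
Our rules rest on three ideas:
\begin{enumerate}[(i)]
\item a path in the tube is built alongside SGD and steered towards it,
\item the batch size is chosen such that each additional sample is paid for by a
factor $e^{-r}$ in probability,
\item if $\nu$ is unknown, the radius is shared between steering and estimation
error, in a proportion that changes as the budget is consumed.
\end{enumerate}
Here we define the rules and explain them informally.

\subsection{Tracking SGD by a guide}
Suppose that in step $n$ we select a probability measure $Q_n$ along with the
batch size. We call the resulting path \eqref{eq:tilted} the \emph{guide}, and
\begin{equation}\label{eq:residual}
e_n=\sum_{k<n}\bigl(g_{P_k}(\chi_k)-g_{Q_k}(\chi_k)\bigr)
\end{equation}
the \emph{residual}. The guide is only used for bookkeeping, and the update
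\eqref{eq:sgd} is never modified. By Lemma~\ref{lem:gronwall}, a residual of
order $\sqrt M$ keeps SGD within $O(\sqrt h)$ of the guide.

\subsection{Batch size control}\label{sec:known}
Let $\lambda=2\ep r(N-M)/(G^2M)$. In step $n$ define
\[f(z)=\ip{e_n}{\nabla R_z(\chi_n)-\nabla\cR(\chi_n)},\qquad
\nu^t(dz)=\frac{e^{tf(z)}\,\nu(dz)}{\int e^{tf}\,d\nu},\]
and set
\begin{equation}\label{eq:rule}
t_n=\max\{t\in[0,\lambda]:\KL(\nu^t|\nu)\le r\},\qquad
Q_n=\nu^{t_n},\qquad B_n=\lceil\lambda/t_n\rceil.
\end{equation}
If this choice would violate $\sum_{k\le n}(B_k-1)\le N-M$, we use batch size $1$
in step $n$ and in all later steps.

When $t_n<\lambda$, the measure $Q_n$ maximizes $\int f\,dQ$ subject to
$\KL(Q|\nu)\le r$, and $1/t_n$ is the Lagrange multiplier of this constraint.
Thus the batch size is proportional to that multiplier, and it grows with the
residual. In a typical run the residual stays small and most of the budget is
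held in reserve.

\subsection{Learning the population}\label{sec:unknown}
We begin with a heuristic. Measure gradient errors in standard deviations of the
noise, so that a small shift $x$ of the mean costs $x^2/2$ per sample in the
exponent. Suppose the gradients used by the guide are to be within $\rho$ of the
true ones. When a fraction $a$ of the budget has been used, we let them differ
from the empirical gradient by $\rho s(a)$. This leaves $\rho u(a)$, with
$u=1-s$, for the error of the empirical gradient.

Forcing the rule to consume further data costs $\rho^2s(a)^2/2$ per sample. An
estimation error of size $\rho u(a)$ costs $aN\rho^2u(a)^2/2$. The two costs add,
because the first concerns deviations from the running mean and the second
concerns the running mean itself. An exhausted budget is a failure, so $u(1)=0$.
If we spend a fraction $a_0$ in the first step and make all failures equally
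costly, we arrive at
\begin{equation}\label{eq:curve}
\int_0^as(a')^2\,da'+a\,u(a)^2=\min(a,a_0),\qquad a\in[0,1].
\end{equation}
This is solved by $a_0=e^{-\pi/2}$, by $u=1$ on $[0,a_0]$, and by
\begin{equation}\label{eq:param}
a=a_0e^{\varphi}(\cos\varphi+\sin\varphi),\qquad
u(a)=\frac{\cos\varphi}{\cos\varphi+\sin\varphi},\qquad\varphi\in[0,\pi/2],
\end{equation}
see Lemma~\ref{lem:curve}. The exponent is then $e^{-\pi/2}N\rho^2/2$, compared
with $N\rho^2/2$ for a known population.

We now define the rule. It uses a number $C'\in(e^{\pi/2},C)$ and an integer $J$,
which depend only on $C$ and are fixed in \eqref{eq:J}. Put
\[\rho=\sqrt{2C'r},\quad b=\Bigl\lfloor\frac{N-M}J\Bigr\rfloor,\quad
\kappa=\frac{\rho b}{3JG^2M},\quad j_0=\lceil a_0J\rceil,\quad
u_j=u(j/J),\quad s_j=1-u_j.\]
\emph{Block $j$} consists of the samples $z_{jb+1},\dots,z_{(j+1)b}$, and
$\hat\nu_j$ is the empirical measure of $z_1,\dots,z_{jb}$. The first step uses
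$B_0=j_0b$ samples. From these we form
\[\hat\Sigma(\theta)=\frac1{2m_0}\sum_{i=1}^{m_0}
\bigl(\nabla R_{z_{2i}}(\theta)-\nabla R_{z_{2i-1}}(\theta)\bigr)^{\otimes2},
\qquad m_0=\lfloor j_0b/2\rfloor.\]
Then we go through the \emph{stages} $j=j_0,\dots,J-1$ until $M$ steps have been
made in total. Each stage starts with $e=0\in\R^d$. In a step $n$ of stage $j$ we
compute
\[\beta=\kappa\sqrt{\ip e{\hat\Sigma(\chi_n)e}}\]
and distinguish two cases.
\begin{itemize}
\item \emph{Regular step.} If $\kappa|e|^2\le2\rho b$ and block $j$ has more than
$\lfloor\beta\rfloor+1$ unused samples, take $B_n=\lfloor\beta\rfloor+1$. Set
\begin{equation}\label{eq:v}
v_n=g_{\hat\nu_j}(\chi_n)+\rho s_j\,
\frac{\hat\Sigma(\chi_n)e}{\sqrt{\ip e{\hat\Sigma(\chi_n)e}}},
\end{equation}
with $0/0=0$, and replace $e$ by $e+g_{P_n}(\chi_n)-v_n$.
\item \emph{Closing step.} Otherwise the batch consists of all unused samples of
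block $j$, and stage $j+1$ is reached.
\end{itemize}
If stage $J$ is reached, all remaining batches have size $1$. Hence at most
$Jb+M\le N$ samples are used.

\section{Optimal batch sizes for mean estimation}\label{sec:example}
Proposition~\ref{prop:fail} and Theorem~\ref{thm:unknown}(ii) both come from the
following example.

\subsection{The statistical learning setting}
Let $\cZ=\{-1,1\}$ and let $\nu_m$ be the law on $\cZ$ with mean $m$. For $|m|<1$
the function $x\mapsto\KL(\nu_x|\nu_m)$ vanishes at $m$ together with its
derivative, and its second derivative is $1/(1-x^2)$. Therefore
\begin{equation}\label{eq:kl}
\frac{(x-m)^2}2\le\KL(\nu_x|\nu_m)\le\frac{(x-m)^2}{2(1-\max(x^2,m^2))}.
\end{equation}
For the risk $\frac12(\theta-z)^2$ and the initial value $-1$, SGD becomes
\begin{equation}\label{eq:plain}
x_0=-1,\qquad x_{n+1}=(1-h)x_n+h\bar z_n,
\end{equation}
where $\bar z_n$ is the mean of batch $n$. This recursion forgets its errors.
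Batch sizes proportional to $e^{nh}$, as in \cite[Section~4]{Perko}, give all
samples nearly the same weight in $x_M$.

\subsection{A ratchet}
We now perturb the risk so that the last iterate remembers its largest excursion.
Given $0<C<C'$ and $r>0$, put
\[\rho_0=\sqrt{2Cr},\qquad\rho=\sqrt{2C'r},\qquad\eta=(\rho-\rho_0)/6,\]
and assume $\rho\le1/10$. Choose a smooth, compactly supported
$\psi:\R\to[0,2]$ with $\int\psi\le\eta^2$, such that $\psi=2$ on
$\eta\mathbb Z\cap[-1,1]$ and $\psi=0$ on $\eta(\mathbb Z+\frac12)$. Let
\[R_z(\theta)=\tfrac12(\theta-z)^2+\int_\theta^\infty\psi(x)\,dx,\qquad\chi_0=-1.\]
Then (A1) holds with $L=1+\sup|\psi'|$ and $G=2$, and $\nu_m$ satisfies (A2) with
$\sigma^2=1-m^2$.

\begin{lem}\label{lem:ratchet}
Let $\nu=\nu_m$ with $|m|\le1/2$, and assume $hL\le1$ and $2e^{-T}\le\eta$. Let
$x$ be given by \eqref{eq:plain}, with the same batches as $\chi$. If
$\max_{n\le M}x_n\ge m+\rho-2\eta$, then $\cR(\chi_M)\ge W_h(Cr)+\eta^2$.
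\end{lem}
\begin{proof}
The map $\Phi(\theta)=(1-h)\theta+h\psi(\theta)$ is non-decreasing and
$\chi_{n+1}=\Phi(\chi_n)+h\bar z_n$. Since $\psi\ge0$, we have $\chi_n\ge x_n$.
If $\chi_n\ge p$ for some $p\in\eta\mathbb Z\cap[-1,1]$, then
$\chi_{n+1}\ge p+h(2-p+\bar z_n)\ge p$. Hence the hypothesis implies
$\chi_M\ge m+\rho-3\eta=m+\rho_0+3\eta$.

Let $y\in\cK(Cr)$. By \eqref{eq:kl}, $y_{n+1}=\Phi(y_n)+hm_n$ with
$|m_n-m|\le\rho_0$. Pick a zero $p'$ of $\psi$ in $[m+\rho_0,m+\rho_0+\eta]$. If
$y_n\le p'$, then $y_{n+1}\le(1-h)p'+hm_n\le p'$, so $y_M\le p'$. Also,
$\psi\ge0$ gives $y_M\ge m-\rho_0-2(1-h)^M\ge m-\rho_0-\eta$. Up to an additive
constant, $\cR(\theta)$ lies between $\frac12(\theta-m)^2$ and
$\frac12(\theta-m)^2+\eta^2$. Thus
\[\cR(\chi_M)-\cR(y_M)\ge\tfrac12(\rho_0+3\eta)^2-\tfrac12(\rho_0+\eta)^2-\eta^2
\ge\eta^2.\qedhere\]
\end{proof}

To defeat a schedule, it suffices to bias the samples in its most thinly sampled
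time window. To defeat a rule that does not know $m$, we let the mean of the data
creep upwards along a curve derived from \eqref{eq:param}. Whenever the rule
samples thinly, the data seen so far are still plausible for a population whose
mean lies about $\rho$ below the current one. The details are in
Appendix~\ref{app:lower}.

\section{Limitations}
Firstly, our results concern high quantiles at a prescribed confidence level. We
do not claim that the rules are optimal for the expected risk, or for several
confidence levels at once.

Secondly, the two exponents in Theorem~\ref{thm:known} contain $N$ and $N-M$. If
the budget per step stays bounded, a gap remains, and we have not determined the
exact exponent in that case. Moreover, the tolerance is of order $e^{LT}\sqrt h$.
The results are informative only if it is small compared with the width of the
tube.

Thirdly, as in \cite{Perko}, the budget counts data points. The rule of
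Subsection~\ref{sec:unknown} also evaluates gradients on stored samples. In
linear regression this only requires running sums of moments, but in general it
is expensive. We do not treat budgets on computation.

Fourthly, the constant $e^{\pi/2}$ is a worst case over problems and is
established for small $r$. On a particular problem the price can be lower. We
made no attempt to optimize $c$.

Finally, (A1) requires bounded gradient noise, which excludes Gaussian data. The
size of a batch also has to be chosen before any of its samples is seen.

\section{Related Work}
\paragraph{Batch size schedules}
Optimal control was applied to continuous-time models of SGD by Li, Tai and E
\cite{LTE}, and to batch sizes in \cite{ALY,Zhao,Perko}. Recent works optimize
schedules for regression with power-law spectra \cite{BM,Wang} and for convex
losses \cite{LBX}. All of them consider expected losses. Rules that react to the
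data, such as those in \cite{Byrd,De}, come with convergence guarantees, but not
with optimality among all rules.

The closest comparison of rules with schedules that we know is due to Shen and Li
\cite{SL}, who also use integer batch sizes and a budget enforced in every run.
They consider the minimax expected risk over convex quadratics of all dimensions,
and show that feedback does no better than a randomized plan fixed in advance.
For high quantiles of a non-convex risk we find an unbounded gap, in dimension
one.

\paragraph{Large deviations}
For fixed batch sizes, the rare paths of SGD are described by the theory of
Freidlin and Wentzell \cite{FW}; see Azizian et al.\ \cite[Proposition~1]{AIMM}.
Theorem~\ref{thm:known} has the same two-sided form. The difference is that the
cost of a path is no longer the time integral of a relative entropy. Optimal
feedback turns it into the supremum over time, so that \eqref{eq:W} is related to
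the $L^\infty$ control problems of Barron and Ishii \cite{BI}. The link between
the control of rare events and differential games is classical; see Dupuis and
Kushner \cite{DK}.

Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK} showed that relative entropy
balls are optimal for static data-driven decisions. Their balls are centered at
the empirical measure, and there is no allocation of samples over time. Error
exponents for allocating samples among finitely many alternatives go back to
Glynn and Juneja \cite{GJ}. In that setting, too, not knowing the distributions
has a price \cite{KTH,Degenne}.

Several of our tools are borrowed. Steering a guide in the direction of the
residual is the extremal aiming of Krasovskii and Subbotin \cite{KS}, and is
close to Blackwell's approachability strategy \cite{Blackwell}. The use of
exponential tilts for entropy-constrained expectations is standard \cite{DE}.
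Bounding the probability of an event through the entropy of the conditioned law
follows Csisz\'ar \cite{Csiszar}. The orthogonality in
Proposition~\ref{prop:cost} is a variant of Helmert's decomposition. To our
knowledge, the use of the entropy multiplier as a batch size and the results in
the table of Section~1 are new.

\section{Conclusion}
For small learning rates and large budgets, the best high-confidence guarantee of
mini-batch SGD is the value of a robust control problem for gradient flow, with
radius $\log(1/\delta)/N$. For small radii, not knowing the population costs a
factor $e^{\pi/2}$ in samples in the worst case. Not reacting to the data can
cost an arbitrarily large factor. The exact exponent for a bounded budget per
step and the analogous theory for budgets on gradient evaluations remain open.

\appendix
\section{Preliminaries}
We write $Qf=\int f\,dQ$, and $\|f\|_2$ for the norm of $L^2(\nu)$. We use that
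$\KL(\cdot|\nu)$ is convex, and the following standard facts \cite{DE,BLM}. For
bounded measurable $f$,
\begin{equation}\label{eq:DV}
\KL(Q|\nu)\ge Qf-\log\nu e^f.
\end{equation}
Let $\QQ$ be a law of the seed and $z_1,\dots,z_m$ which leaves the law of the
seed unchanged. Let $\Gamma_i$ be the conditional law of $z_i$ under $\QQ$, given
the seed and $z_1,\dots,z_{i-1}$. Then for every event $E$ depending on these
variables,
\begin{equation}\label{eq:chain}
\E_\QQ\sum_{i\le m}\KL(\Gamma_i|\nu)=\KL(\QQ|\PP)
\ge\QQ(E)\log\frac1{\PP(E)}-\log2.
\end{equation}
Note also that $|g_Q-g_{Q'}|\le G$ on $\Theta$ for all probability measures
$Q,Q'$.

\begin{lem}\label{lem:gronwall}
For any probability measures $Q_n$, the path \eqref{eq:tilted} and the residual
\eqref{eq:residual} satisfy $\|\chi-y\|\le he^{LT}\max_{n\le M}|e_n|$.
\end{lem}
\begin{proof}
We have $\chi_n-y_n=-he_n-h\sum_{k<n}(g_{Q_k}(\chi_k)-g_{Q_k}(y_k))$, and each
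$g_{Q_k}$ is $L$-Lipschitz. Apply the discrete Gronwall inequality.
\end{proof}

\begin{lem}\label{lem:dudley}
For $\theta\in\Theta$ and $p\in\R^d$ with $|p|\le1$, let
$(X_i(\theta,p))_{i\le m}$ be martingale differences for a common filtration.
Suppose that $|X_i|\le1$ and
\[|X_i(\theta,p)-X_i(\theta',p')|\le4L|\theta-\theta'|/G+4|p-p'|.\]
Then $\E\sup_{\theta,p}|\sum_{i\le m}X_i(\theta,p)|\le c_1\sqrt{md_*}$ for a
universal constant $c_1$.
\end{lem}
\begin{proof}
Let $\varrho$ be the minimum of $2$ and the displayed bound. By the
Azuma--Hoeffding inequality, $m^{-1/2}\sum_iX_i$ has sub-Gaussian increments for
the metric $\varrho$. At each point its second moment is at most $1$. The index
set can be covered by
\[\mathcal N(\tau)\le\bigl(1+16LD/(G\tau)\bigr)^d(1+16/\tau)^d\]
balls of $\varrho$-radius $\tau$. By Dudley's inequality \cite[Chapter~13]{BLM},
the expected supremum of the absolute value of this process is at most a
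universal multiple of $1+\int_0^2\sqrt{\log\mathcal N(\tau)}\,d\tau$. Finally,
$\log\mathcal N(\tau)\le d_*+2d\log(1+16/\tau)$.
\end{proof}

\begin{lem}\label{lem:curve}
The function $u:[0,1]\to[0,1]$ of Subsection~\ref{sec:unknown} is continuous and
non-increasing, $u(1)=0$, and \eqref{eq:curve} holds. The function
\[\mu(a)=s(a)+\int_0^a\frac{s(a')}{a'}\,da'\]
is continuous and non-decreasing, takes values in $[0,3]$, and satisfies
\begin{equation}\label{eq:mu}
\int_0^a\bigl(\mu(a')-\mu(a)+1\bigr)^2da'=\min(a,a_0),\qquad a\in[0,1].
\end{equation}
\end{lem}
\begin{proof}
Differentiating \eqref{eq:param} gives $da/d\varphi=2au$ and
$du/d\varphi=-(u^2+s^2)$. So $a$ increases strictly from $a_0$ to $1$, while $u$
decreases from $1$ to $0$. Moreover,
\[\frac{d}{d\varphi}(au^2)=2au^3-2au(u^2+s^2)=-s^2\,\frac{da}{d\varphi}.\]
Hence the left-hand side of \eqref{eq:curve} is constant on $[a_0,1]$. On
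$[0,a_0]$ it equals $a$.

The function $s$ is non-decreasing and vanishes on $[0,a_0]$. Thus $\mu$ is
non-decreasing and at most $1+\pi/2$. Put $\bar\mu=\mu-s$. Then
$(a\bar\mu)'=\mu$, so $\bar\mu(a)$ is the mean of $\mu$ over $[0,a]$. The
derivative of $\int_0^a\mu^2-a\bar\mu(a)^2$ is $\mu^2-\bar\mu^2-2\bar\mu s=s^2$.
Consequently,
\[\int_0^a(\mu(a')-x)^2\,da'=\int_0^as(a')^2\,da'+a(\bar\mu(a)-x)^2,\qquad x\in\R.\]
For $x=\mu(a)-1$ we have $\bar\mu(a)-x=u(a)$, and \eqref{eq:mu} follows from
\eqref{eq:curve}.
\end{proof}

\section{Optimal control for a known population}\label{app:known}
\begin{proof}[Proof of Theorem~\ref{thm:known}]
By Lemma~\ref{lem:gronwall}, the event
\[E=\Bigl\{\max_{n\le M}|e_n|^2\le G^2M/\ep\Bigr\}\]
implies that SGD is within $\Delta$ of the guide.

(i) Let $y$ be generated by $Q_0,\dots,Q_{M-1}$, and use these measures as the
guide. The batch to which $z_i$ belongs is determined by the seed and
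$z_1,\dots,z_{i-1}$. We can therefore define a law $\QQ$ of the seed and
$z_1,\dots,z_N$ by setting $\Gamma_i=Q_n$ if $z_i$ belongs to batch $n$, and
$\Gamma_i=\nu$ if $i>S_M$. Then $\KL(\QQ|\PP)\le rN$. Under $\QQ$, the residual
is a martingale with increments bounded by $G$. Doob's inequality gives
$\QQ(E)\ge1-\ep$, and the claim follows from \eqref{eq:chain}.

(ii) We first run \eqref{eq:rule} on the infinite data sequence, without
enforcing the budget. Condition on the past up to step $n$ and let
$\Lambda(t)=\log\nu e^{tf}$. Then
\[\KL(\nu^t|\nu)=t\Lambda'(t)-\Lambda(t).\]
This expression is continuous and non-decreasing in $t\ge0$, vanishes at $0$, and
is measurable in $(\chi_n,e_n)$. So $t_n$ is well defined, positive and
measurable. Put $\beta=\lambda/t_n$, so that $B_n=\lceil\beta\rceil$. Since
$\Lambda$ is convex and $\Lambda(0)=0$, we have
$B_n\Lambda(\lambda/B_n)\le\beta\Lambda(t_n)$. Also $Q_nf=\Lambda'(t_n)$.
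Writing $\E_n$ for the conditional expectation, we get
\begin{align*}
\log\E_ne^{\lambda\ip{e_n}{e_{n+1}-e_n}}
&=B_n\Lambda(\lambda/B_n)-\lambda\Lambda'(t_n)\\
&\le-\beta\KL(Q_n|\nu)\le-r(B_n-1).
\end{align*}
For the last inequality, either $t_n=\lambda$ and $B_n=1$, or
$\KL(Q_n|\nu)=r$ and $\beta\ge B_n-1$. Since
$|e_{n+1}|^2\le|e_n|^2+2\ip{e_n}{e_{n+1}-e_n}+G^2$, the process
\[U_n=\exp\Bigl(\frac\lambda2|e_n|^2+r(S_n-n)-\frac\lambda2G^2n\Bigr)\]
is a non-negative supermartingale with $U_0=1$.

Note that $\lambda G^2M/2=\ep r(N-M)$. By the maximal inequality for non-negative
supermartingales, outside an event of probability at most
$\exp(-(1-\ep)r(N-M))$ we have
\[\frac\lambda2|e_n|^2+r(S_n-n)\le r(N-M),\qquad n\le M.\]
In that case $S_M\le N$, so enforcing the budget changes nothing. Further,
$|e_n|^2\le2r(N-M)/\lambda=G^2M/\ep$ for all $n$, so $E$ occurs. Since the guide
lies in $\cK(r)$, this proves the probability bound.

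Jensen's inequality and $\E U_M\le1$ give $\E[S_M-M]\le\ep(N-M)$. Enforcing the
budget only affects runs with $S_M>N$, and lowers $S_M$ in those runs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
The function $\cR$ is Lipschitz on bounded sets. Given a control in
\eqref{eq:W}, let $Q_n$ be its average over $[nh,(n+1)h]$. By convexity,
$\KL(Q_n|\nu)\le r$. The paths $Y$ and their velocities are uniformly bounded, so
\[Y_{(n+1)h}=Y_{nh}-hg_{Q_n}(Y_{nh})+O(h^2),\]
and $|Y_T-y_M|=O(h)$ by Gronwall's inequality. Every admissible sequence $(Q_n)$
arises in this way. Hence $W_h=W+O(h)$, uniformly in $r$.

For $a\in(0,1)$, replacing $Q_n$ by $(1-a)Q_n+a\nu$ turns a path of $\cK(r)$ into
a path of $\cK((1-a)r)$ at distance at most $aGTe^{LT}$. So
$0\le W(r)-W((1-a)r)=O(a)$, and $W$ is continuous on $(0,\infty)$.

Fix $\ep\in(0,1/2)$, and note that $\Delta\to0$. For the radius $r/(1-2\ep)$, the
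bound in Theorem~\ref{thm:known}(ii) is eventually below $\delta$. For the radius
$(1-2\ep)r$, the bound in (i) is eventually above $\delta$. Therefore
\[W((1-2\ep)r)\le\liminf q(\delta)\le\limsup q(\delta)\le W(r/(1-2\ep)).\]
Now let $\ep\to0$.
\end{proof}

\section{Analysis of the data-driven rule}\label{app:unknown}
\subsection{Constants and events}
Given $C$, fix $C'\in(e^{\pi/2},C)$. Then fix $J\ge10$ so large that
\begin{equation}\label{eq:J}
C'\,\frac{(1+1/J)^2}{1-1/J}\le C,\qquad
1+2\gamma_0:=C'\Bigl(1-\frac1J\Bigr)\Bigl(a_0-\frac8J\Bigr)>1.
\end{equation}
We will impose finitely many lower bounds on $c$, each depending only on $C'$ and
$J$. To begin with, for large $c$ the hypotheses of Theorem~\ref{thm:unknown}(i)
imply
\begin{equation}\label{eq:sizes}
M\le b/J,\qquad Jb\ge(1-1/J)N,\qquad m_0\ge N/20,\qquad A\rho\le1/(20J).
\end{equation}
In particular $\rho\le1$. Since $1/5<a_0<1/4$, we have $j_0\ge J/5$ and
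$\sum_{k=j_0}^{J-1}1/k\le5$. The function $s^2$ increases from $0$ to $1$, and
$s_k=0$ for $k<j_0$. Comparing \eqref{eq:curve} with a Riemann sum therefore
gives
\begin{equation}\label{eq:H}
H_j:=\sum_{k=j_0}^{j-1}s_k^2+ju_j^2\in[a_0J-1,\,a_0J],\qquad j_0\le j\le J.
\end{equation}

Consider the class of functions
\[\cF=\bigl\{z\mapsto\ip p{\nabla R_z(\theta)-\nabla\cR(\theta)}:
\theta\in\Theta,\ \ip p{\Sigma(\theta)p}\le1\bigr\}.\]
Here $|p|\le1/\sigma$, so every $f\in\cF$ satisfies $\nu f=0$, $\|f\|_2\le1$ and
$|f|\le A$. Moreover,
\begin{equation}\label{eq:dual}
\sup_{f\in\cF}\hat\nu_jf=\sup_{\theta\in\Theta}
\bigl|\Sigma(\theta)^{-1/2}\bigl(g_{\hat\nu_j}(\theta)-\nabla\cR(\theta)\bigr)\bigr|.
\end{equation}
The class $\cF$ is separable in the supremum norm, so suprema over it are
measurable. Define the events
\begin{align*}
\Omega_0&=\{(1-1/J)\Sigma(\theta)\preceq\hat\Sigma(\theta)\preceq(1+1/J)\Sigma(\theta)
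\text{ for all }\theta\in\Theta\},\\
E_j&=\Omega_0\cap\{\text{stage $j$ is reached}\}\cap
\Bigl\{\sup_{f\in\cF}\hat\nu_jf>\rho u_j\Bigr\},\qquad j_0\le j<J,\\
E_J&=\Omega_0\cap\{\text{stage $J$ is reached}\}.
\end{align*}
Each $E_j$ depends only on $z_1,\dots,z_{jb}$.

\begin{lem}\label{lem:cov}
For large $c$ we have $\PP(\Omega_0^c)\le e^{-2rN}$.
\end{lem}
\begin{proof}
Let $Z=G^{-2}\sup_{\theta\in\Theta,|p|\le1}|\ip p{(\hat\Sigma(\theta)-\Sigma(\theta))p}|$.
By (A2), $\Omega_0$ occurs if $Z\le1/(JA^2)$. The i.i.d.\ centered variables
\[G^{-2}\Bigl(\tfrac12\ip p{\nabla R_{z_{2i}}(\theta)-\nabla R_{z_{2i-1}}(\theta)}^2
-\ip p{\Sigma(\theta)p}\Bigr),\qquad i\le m_0,\]
satisfy the hypotheses of Lemma~\ref{lem:dudley}. By \eqref{eq:range} we have
$N\ge c^2A^6d_*$, and so $\E Z\le c_1\sqrt{20d_*/N}\le1/(2JA^2)$ for large $c$.
Changing one pair of samples changes $Z$ by at most $1/m_0$. The bounded
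differences inequality \cite[Theorem~6.2]{BLM} gives
$\PP(Z>\E Z+t)\le e^{-2m_0t^2}$. Thus $\PP(\Omega_0^c)\le\exp(-N/(40J^2A^4))$,
and it remains to use $r\le1/(cA^4)$.
\end{proof}

\subsection{Completed stages}
The next lemma is deterministic. It says that a stage can only be completed if
its data deviate from the earlier data.

\begin{lem}\label{lem:stage}
Suppose the closing step of stage $k$ is made. Then
\[V_k:=\sum_n\kappa\ip e{g_{P_n}(\chi_n)-g_{\hat\nu_k}(\chi_n)}\ge\rho b\,(s_k-2/J),\]
where the sum runs over the regular steps of stage $k$, and $e$ denotes the value
at the beginning of step $n$.
\end{lem}
\begin{proof}
Since $\hat\Sigma\preceq G^2I$ on $\Theta$ and $\rho\le1$, a regular step changes
$e$ by at most $2G$. By \eqref{eq:v}, it increases $\frac\kappa2|e|^2$ by at most
\[\kappa\ip e{g_{P_n}(\chi_n)-g_{\hat\nu_k}(\chi_n)}-\rho s_k\beta+2\kappa G^2.\]
Let $e'$ and $\beta'$ be the values at the closing step. Summing over the regular
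steps gives
\[V_k\ge\frac\kappa2|e'|^2+\rho s_k\sum_n\beta-2\kappa G^2M,
\qquad\text{where }\kappa G^2M=\frac{\rho b}{3J}.\]
If $\kappa|e'|^2>2\rho b$, the claim follows at once. Otherwise the numbers
$\lfloor\beta\rfloor+1$ of the stage, including that of the closing step, add up
to at least $b$. Hence $\sum_n\beta\ge b-M-\beta'$. Further,
\[\rho s_k\beta'\le\kappa G|e'|\le\frac\kappa2|e'|^2+\frac\kappa2G^2.\]
So $V_k\ge\rho s_k(b-M)-3\kappa G^2M$, and the claim follows from $M\le b/J$.
\end{proof}

\subsection{Adding the two costs}
\begin{prop}\label{prop:cost}
For large $c$ we have $\PP(E_j)\le e^{-(1+\gamma_0)rN}$ for all $j_0\le j\le J$.
\end{prop}
\begin{proof}
We may assume $\PP(E_j)>0$. Steps 1 and 2 take place on $E_j$.

\emph{Step 1: a linear statistic.}
Let $j_0\le k<j$ and let $z_i$ be a sample of block $k$. If it belongs to the
batch of a regular step $n$, put
\[f_i(z)=\frac\kappa{B_n}\ip e{\nabla R_z(\chi_n)-\nabla\cR(\chi_n)},\]
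and otherwise put $f_i=0$. The function $f_i$ is determined by
$z_1,\dots,z_{i-1}$. Since $\beta\le B_n$ and $\Omega_0$ occurs,
\[\|f_i\|_2^2\le(1-1/J)^{-1}\le1+2/J,\qquad\text{and so }f_i\in\sqrt2\,\cF.\]
Let $\bar f_k$ be the average of the $f_i$ over block $k$. If $j<J$, choose
$f_*\in\cF$ measurably such that $\hat\nu_jf_*\ge\rho u_j$. If $j=J$, this
inequality holds with $f_*=0$.

Define arrays $\omega^*,\omega^k\in L^2(\nu)^{jb}$ by
\[\omega^*_i=f_*,\qquad
\omega^k_i=\begin{cases}-\bar f_k/k,&i\le kb,\\ f_i,&kb<i\le(k+1)b,\\
0,&i>(k+1)b,\end{cases}\]
and let $w=u_j\omega^*+\sum_{k=j_0}^{j-1}s_k\omega^k$. By construction,
\[\sum_{i\le jb}\omega_i^k(z_i)
=\sum_{i=kb+1}^{(k+1)b}\bigl(f_i(z_i)-\hat\nu_kf_i\bigr)=V_k.\]
Lemma~\ref{lem:stage} and the choice of $f_*$ yield
\begin{equation}\label{eq:large}
\sum_{i\le jb}w_i(z_i)\ge\rho b\,(H_j-2).
\end{equation}

\emph{Step 2: orthogonality.}
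The entries of $\omega^k$ sum to the zero function and vanish for $i>(k+1)b$. On
the indices $i\le(k+1)b$, the arrays $\omega^*$ and $\omega^l$, $l>k$, are
constant. Hence all these arrays are pairwise orthogonal in $L^2(\nu)^{jb}$.
Since $k\ge J/5$ and $J\ge10$,
\[\sum_i\|\omega^k_i\|_2^2\le b(1+2/J)(1+1/k)\le b(1+8/J).\]
With $H_j\le J/4$ we get $\sum_i\|w_i\|_2^2\le b(H_j+2)$.

Next, $\nu w_i=0$ and $|w_i|\le A(1+6\sqrt2)\le10A$, so $|\rho w_i|\le1/(2J)$ by
\eqref{eq:sizes}. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ now gives
\begin{equation}\label{eq:mgf}
\sum_{i\le jb}\log\nu e^{\rho w_i}\le\Bigl(1+\frac1J\Bigr)\frac{\rho^2b}2\,(H_j+2).
\end{equation}

\emph{Step 3: conditioning.}
The function $w_i$ depends on samples after $z_i$, so a Chernoff bound does not
apply directly. Instead, let $\QQ=\PP(\cdot\,|E_j)$, with conditional laws
$\Gamma_i$ as in \eqref{eq:chain}. Then $\KL(\QQ|\PP)=\log(1/\PP(E_j))$.
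Inequality \eqref{eq:DV} holds for all bounded functions, so we may apply it to
$\rho w_i$ for each outcome separately. This gives
\begin{equation}\label{eq:entropy}
\log\frac1{\PP(E_j)}\ge\E_\QQ\sum_{i\le jb}
\bigl(\rho\,\Gamma_iw_i-\log\nu e^{\rho w_i}\bigr).
\end{equation}
It remains to replace $\Gamma_iw_i$ by $w_i(z_i)$. Let
$Z_k(f)=\sum_{i\le kb}(f(z_i)-\Gamma_if)$, which is linear in $f$. Then
\begin{align*}
\sum_{i\le jb}\bigl(w_i(z_i)-\Gamma_iw_i\bigr)
={}&\sum_{k=j_0}^{j-1}s_k\sum_{i=kb+1}^{(k+1)b}\bigl(f_i(z_i)-\Gamma_if_i\bigr)\\
&+u_jZ_j(f_*)-\sum_{k=j_0}^{j-1}\frac{s_k}kZ_k(\bar f_k).
\end{align*}
The first sum on the right has mean zero under $\QQ$, because $f_i$ is determined
by the samples before $z_i$. For the other terms, apply Lemma~\ref{lem:dudley}
under $\QQ$ to
\[X_i(\theta,p)=G^{-1}\ip p{\nabla R_{z_i}(\theta)-g_{\Gamma_i}(\theta)}.\]
It gives $\E_\QQ\sup_{f\in\cF}|Z_k(f)|\le c_1A\sqrt{Nd_*}$ for $k\le j$. Each
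$\bar f_k$ is an average of elements of $\sqrt2\,\cF$, and $1+5\sqrt2<9$. Hence
\[\E_\QQ\sum_{i\le jb}\bigl(w_i(z_i)-\Gamma_iw_i\bigr)\le9c_1A\sqrt{Nd_*}.\]

We insert this bound, \eqref{eq:large} and \eqref{eq:mgf} into
\eqref{eq:entropy}, and use \eqref{eq:H}:
\begin{align*}
\log\frac1{\PP(E_j)}
&\ge\frac{\rho^2b}2\Bigl(H_j-6-\frac{H_j+2}J\Bigr)-9c_1A\rho\sqrt{Nd_*}\\
&\ge C'r\,Jb\,(a_0-8/J)-9c_1\sqrt{2C'rN\,A^2d_*}.
\end{align*}
The first term is at least $(1+2\gamma_0)rN$, by \eqref{eq:J} and
\eqref{eq:sizes}. By \eqref{eq:range}, the subtracted term is at most
$9c_1\sqrt{2C'/c}\;rN$, which is below $\gamma_0rN$ for large $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}(i)}
By Lemma~\ref{lem:cov} and Proposition~\ref{prop:cost}, the event
$\Omega_0^c\cup\bigcup_jE_j$ has probability at most
$e^{-2rN}+Je^{-(1+\gamma_0)rN}$. Since $rN\ge c\log2$, this is at most $e^{-rN}$
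for large $c$. Consider an outcome outside this event. Then stage $J$ is not
reached. We construct a guide in $\cK(Cr)$.

In the first step and in closing steps, take $Q_n=\nu$. Let $n$ be a regular step
of stage $j$, and evaluate $\Sigma$, $\hat\Sigma$ and all gradients at $\chi_n$.
On $\Omega_0$ we have $\Sigma^{-1}\preceq(1+1/J)\hat\Sigma^{-1}$, and so
$|\Sigma^{-1/2}\hat\Sigma e|^2\le(1+1/J)\ip e{\hat\Sigma e}$. As $E_j$ does not
occur, \eqref{eq:v} and \eqref{eq:dual} imply
\[|\Sigma^{-1/2}(v_n-\nabla\cR)|\le\rho u_j+(1+1/J)\rho s_j\le(1+1/J)\rho.\]
Put $\phi(z)=\ip{\Sigma^{-1}(v_n-\nabla\cR)}{\nabla R_z-\nabla\cR}$. Then
$\nu\phi=0$, $\|\phi\|_2\le(1+1/J)\rho$ and $|\phi|\le2A\rho\le1/J$. Thus
$Q_n=(1+\phi)\nu$ is a probability measure, and $g_{Q_n}(\chi_n)=v_n$. By
Taylor's theorem and \eqref{eq:J},
\[\KL(Q_n|\nu)=\nu\bigl((1+\phi)\log(1+\phi)-\phi\bigr)
\le\frac{\|\phi\|_2^2}{2(1-1/J)}\le Cr.\]

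It remains to bound the residual \eqref{eq:residual}. The regular steps of a
stage contribute the current or final value of the vector $e$ of that stage. Its
norm is at most $\sqrt{2\rho b/\kappa}+2G=G\sqrt{6JM}+2G$. The first step and
each closing step contribute at most $G$. Hence
$\max_n|e_n|\le7J^{3/2}G\sqrt M$, and Lemma~\ref{lem:gronwall} gives
\[\dist(\chi,\cK(Cr))\le7J^{3/2}Ge^{LT}\sqrt{hT}.\]
Taking $c\ge7J^{3/2}$ completes the proof.\qed

\section{Proof of the lower bounds}\label{app:lower}
We use the ratchet of Section~\ref{sec:example}, with $\gamma=\eta^2$. The number
$C'>C$ and an integer $K$ are chosen below. Set $T=2K\log(2/\eta)$, and let
$M\ge K$ be so large that $hL\le1$ and $Kh\le\eta^2/2$. Then
Lemma~\ref{lem:ratchet} applies. With $M'=\lfloor M/K\rfloor$, we divide the
first $KM'$ steps into $K$ \emph{windows} of $M'$ consecutive steps. Since
$M'h\ge T/(2K)$, we have $2(1-h)^{M'}\le\eta$. In every run, some window uses at
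most $N/K$ samples. We write $\PP_m$ for the law under the population $\nu_m$.

\subsection{Two estimates}
Given numbers $\xi_1,\dots,\xi_N\in[0,3\rho]$, let $\QQ$ be the law under which
the $z_i$ are independent with means $\xi_i$, and independent of the seed.

\emph{Following the mean.} Write $x_n=\bar x_n+\tilde x_n$, where $\bar x$ solves
\eqref{eq:plain} with $\bar z_n$ replaced by the average of the $\xi_i$ over
batch $n$. Then $\tilde x_n=\sum_{k<n}h(1-h)^{n-1-k}\zeta_k$. For every rule, the
$\zeta_k$ are martingale differences under $\QQ$ with variance at most $1$. Hence
$\E_\QQ\tilde x_n^2\le h$. By Chebyshev's inequality, the event
\[F=\{|\tilde x_{lM'}|\le\eta\text{ for }l=1,\dots,K\}\]
satisfies $\QQ(F)\ge1/2$. Since $\bar x_n\ge-1$ and $2(1-h)^{M'}\le\eta$, the
following holds on $F$ for every $\xi\in[0,1]$:
\begin{equation}\label{eq:window}
\text{if $\xi_i\ge\xi$ for all samples of a window, then $x_n\ge\xi-2\eta$ at its end.}
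\end{equation}

\emph{Change of measure.} Let $|m|\le3\rho$ and $N'\le N$, and let $E$ depend
only on the seed and $z_1,\dots,z_{N'}$. Suppose that
\begin{equation}\label{eq:hyp}
\QQ(E)\ge\frac1{2K},\qquad\sum_{i\le N'}\KL(\nu_{\xi_i}|\nu_m)\le(1-2\gamma_1)rN
\end{equation}
for some $\gamma_1>0$. Let $\ell$ be the log-likelihood ratio of $\QQ$ with
respect to $\PP_m$ on the first $N'$ samples. Under $\QQ$ it is a sum of
independent terms of modulus at most $\log3$, and its mean is the sum in
\eqref{eq:hyp}. By Chebyshev's inequality,
\[\PP_m(E)=\E_\QQ[e^{-\ell}1_E]
\ge e^{-(1-\gamma_1)rN}\Bigl(\frac1{2K}-\frac2{\gamma_1^2r^2N}\Bigr).\]
So \eqref{eq:hyp} implies $\PP_m(E)>e^{-rN}$, once $N$ exceeds a bound that
depends only on $K$, $\gamma_1$ and $r$.

\subsection{Proof of Proposition~\ref{prop:fail}}
Take $m=0$, $C'=2C$ and $K>4C$. By conditioning on the seed we may assume that
the schedule is deterministic. Fix a window with at most $N/K$ samples. Let
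$\xi_i=\rho$ for these samples and $\xi_i=0$ for all others. By
\eqref{eq:window}, the event $E=\{\max_nx_n\ge\rho-2\eta\}$ has $\QQ(E)\ge1/2$.
By \eqref{eq:kl},
\[\sum_{i\le N}\KL(\nu_{\xi_i}|\nu_0)\le\frac NK\cdot\frac{C'r}{1-\rho^2}\le0.6\,rN.\]
Thus \eqref{eq:hyp} holds, and $\PP_0(E)>e^{-rN}$ for all large $M$ and $N\ge M$.
Lemma~\ref{lem:ratchet} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:unknown}(ii)}
Choose $C'\in(C,e^{\pi/2})$, and then $K$ with $C'(a_0+32/K)<1$. Let $r$ be so
small that $\rho\le1/10$ and
\[1-3\gamma_1:=\frac{C'(a_0+32/K)}{1-9\rho^2}<1.\]
With $\mu$ from Lemma~\ref{lem:curve}, set $\xi_i=\rho\mu(i/N)$ and
\[m_k=\rho\bigl(\mu(k/K)-1\bigr),\qquad
N_k=\min\bigl(N,\lfloor(k+2)N/K\rfloor\bigr),\qquad k=0,\dots,K-1.\]
The populations are $\nu_{m_0},\dots,\nu_{m_{K-1}}$. Since $|m_k|\le2\rho\le1/5$,
they satisfy $A\le3$. Given a rule, consider the events
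\[F_k=\{\text{there is an $n\le M$ with $S_n\le N_k$ and $x_n\ge m_k+\rho-2\eta$}\}.\]
The event $F_k$ depends only on the seed and $z_1,\dots,z_{N_k}$.

We claim that $F\subseteq\bigcup_kF_k$. Take an outcome in $F$ and a window that
uses at most $N/K$ samples. Let $S<N$ be the number of samples used before this
window, and let $k=\lfloor KS/N\rfloor$. The indices of the samples of the window
lie in $(kN/K,N_k]$. As $\mu$ is non-decreasing, these samples have
$\xi_i\ge\rho\mu(k/K)=m_k+\rho$. By \eqref{eq:window}, the event $F_k$ occurs.
This proves the claim, and so $\QQ(F_k)\ge1/(2K)$ for some $k$.

For each $k$, by \eqref{eq:kl}, \eqref{eq:mu} and $0\le\mu\le3$,
\begin{align*}
\sum_{i\le N_k}\KL(\nu_{\xi_i}|\nu_{m_k})
&\le\frac{C'r}{1-9\rho^2}\sum_{i\le N_k}\bigl(\mu(i/N)-\mu(k/K)+1\bigr)^2\\
&\le\frac{C'rN}{1-9\rho^2}\Bigl(a_0+\frac{32}K+o(1)\Bigr)
\end{align*}
as $N\to\infty$. The term $o(1)$ is the error of a Riemann sum and does not
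depend on the rule. For large $N$ the right-hand side is at most
$(1-2\gamma_1)rN$. Hence \eqref{eq:hyp} holds for some $k$, with $E=F_k$,
$N'=N_k$ and $m=m_k$. We conclude that $\PP_{m_k}(F_k)>e^{-rN}$ for all large $M$
and $N\ge M$. By Lemma~\ref{lem:ratchet}, the event $F_k$ implies
$\cR(\chi_M)\ge W_h(Cr)+\eta^2$ for the population $\nu_{m_k}$.\qed

\begin{thebibliography}{99}
\bibitem{ALY} J.~An, J.~Lu and L.~Ying. Stochastic modified equations for the
asynchronous stochastic gradient descent. \emph{Information and Inference}, 9, 2020.
\bibitem{AIMM} W.~Azizian, F.~Iutzeler, J.~Malick and P.~Mertikopoulos. What is
the long-run distribution of stochastic gradient descent? A large deviations
analysis. arXiv:2406.09241, 2024.
\bibitem{BI} E.~N. Barron and H.~Ishii. The Bellman equation for minimizing the
maximum cost. \emph{Nonlinear Analysis}, 13, 1989.
\bibitem{Blackwell} D.~Blackwell. An analog of the minimax theorem for vector
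payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem{BM} B.~Bordelon and F.~Mori. Theory of optimal learning rate schedules
and scaling laws for a random feature model. arXiv:2602.04774, 2026.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{Byrd} R.~H. Byrd, G.~M. Chin, J.~Nocedal and Y.~Wu. Sample size
selection in optimization methods for machine learning. \emph{Math. Program.},
134, 2012.
\bibitem{Csiszar} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a
conditional limit theorem. \emph{Ann. Probab.}, 12, 1984.
\bibitem{De} S.~De, A.~Yadav, D.~Jacobs and T.~Goldstein. Automated inference
with adaptive batches. \emph{AISTATS}, 2017.
\bibitem{Degenne} R.~Degenne. On the existence of a complexity in fixed budget
bandit identification. \emph{COLT}, 2023.
\bibitem{DE} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the
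Theory of Large Deviations}. Wiley, 1997.
\bibitem{DK} P.~Dupuis and H.~J. Kushner. Minimizing escape probabilities: a
large deviations approach. \emph{SIAM J. Control Optim.}, 27, 1989.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of
Dynamical Systems}. Springer, third edition, 2012.
\bibitem{GJ} P.~Glynn and S.~Juneja. A large deviations perspective on ordinal
optimization. \emph{Winter Simulation Conference}, 2004.
\bibitem{KTH} J.~Komiyama, T.~Tsuchiya and J.~Honda. Minimax optimal algorithms
for fixed-budget best arm identification. \emph{NeurIPS}, 2022.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control
Problems}. Springer, 1988.
\bibitem{LBX} J.~Li, Z.~Bu and S.~Xu. Towards joint scaling laws with optimal
batch size schedules. arXiv:2607.27731, 2026.
\bibitem{LTE} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and adaptive
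stochastic gradient algorithms. \emph{ICML}, 2017.
\bibitem{Perko} S.~Perko. Unlocking optimal batch size schedules using
continuous-time control and perturbation theory. arXiv:2312.01898, 2023.
\bibitem{SL} J.~Shen and X.~Li. Minimax limits of adaptive averaging and batching
in SGD. arXiv:2612.34814, 2026.
\bibitem{VEK} B.~P.~G. Van Parys, P.~Mohajerin Esfahani and D.~Kuhn. From data to
decisions: distributionally robust optimization is optimal. \emph{Management
Science}, 67, 2021.
\bibitem{Wang} J.~Wang, B.~Li, Z.~Zhou, M.~Wang, Y.~Sun, J.~Zhang, X.~Cai and
L.~Wu. Fast catch-up, late switching: optimal batch size scheduling via
functional scaling laws. arXiv:2602.14208, 2026.
\bibitem{Zhao} J.~Zhao, A.~Lucchi, F.~N. Proske, A.~Orvieto and H.~Kersting.
Batch size selection by stochastic optimal control. NeurIPS workshop \emph{Has it
Trained Yet?}, 2022.
\end{thebibliography}
\end{document}
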